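# A square-root barrier for estimating risk contagion under hidden regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Fasen proved that the empirical Marginal Expected Shortfall (MES) and Marginal Mean Excess (MME) are consistent under hidden regular variation and integrability conditions. We determine how far this can be improved, for continuous margins whose tail indices $\alpha,\beta$ and hidden index $\alpha_0$ satisfy $1<\alpha\le\beta<\alpha_0<\beta+1$. If the integrability condition at zero is dropped, the MES at level $k/n$ is consistently estimable if and only if the expected number of joint exceedances is at least of order $\sqrt k$. If the condition at infinity is dropped, both measures are estimable if and only if an explicit stronger condition holds. Necessity applies to every estimator required to work on all tail equivalent laws that satisfy the remaining assumptions. When both integrability conditions are kept, the same stronger condition decides whether the MES can be estimated at any rate. If it holds, we find the asymptotic minimax error for equal-tailed error probabilities, with its exact constant. An average of two empirical estimators attains it and beats the empirical estimator by the factor $2^{1/\alpha}$. Under right tail increasing dependence the square root disappears, and we give consistency conditions that are sharp already for Pareto margins.

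**Keywords:** asymptotic tail independence, consistency, expected shortfall, hidden regular variation, mean excess, minimax lower bound.

## 1 Introduction

Two heavy-tailed losses can be asymptotically independent and still affect each other strongly. For a non-negative vector $(Z_1,Z_2)$ and $t=\mathrm{VaR}_{1-p}(Z_2)=\inf\{x:\Pr(Z_2>x)\le p\}$, this effect is measured by
$$\mathrm{MES}(p)=\mathbf E[Z_1\mid Z_2>t],\qquad \mathrm{MME}(p)=\mathbf E[(Z_1-t)_+\mid Z_2>t].$$

Cai, Einmahl, de Haan and Zhou [2] estimated the MES under asymptotic dependence. Das and Fasen [4] treated asymptotic independence through hidden regular variation. With $J(t)=\Pr(Z_1>t,Z_2>t)$, they showed that both measures are asymptotic to constant multiples of $tJ(t)/p$. They also showed that the empirical estimators from $n$ observations are consistent if $nJ(t)\to\infty$ [4, Propositions 4.1 and 4.3].

Their results for the MME require an integrability condition (B1) at infinity. Those for the MES also require a condition (B2) at zero, which fails in their Gaussian copula example. No rate of convergence is given.

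Further models are studied in [5]. Cai and Musta [3] proved asymptotic normality for the MES under weighted second-order conditions and a moment condition of order above two. For identical margins their relative error has order $(nJ(t))^{-1/2}$. Recent work on related measures also uses second-order conditions [14]. Lower bounds are known for tail indices [7, 10] and for extremal dependence in factor models [13]. We know of none for the MES or the MME under the assumptions of [4].

We ask what it costs to drop (B1) or (B2), and what accuracy is possible when they are kept. Let $\alpha,\beta,\alpha_0$ be the tail indices of $Z_1$, $Z_2$ and $\min(Z_1,Z_2)$. Assume continuous margins and $1<\alpha\le\beta<\alpha_0<\beta+1$, and put
$$\theta_0=\frac{\alpha_0}{\beta}\;<\;\theta_1=\frac{\alpha(\alpha_0-1)}{\beta(\alpha-1)}.$$
Let (M) denote the property that $\Pr(Z_1>x\mid Z_2>y)$ is non-decreasing in $y$. For tails asymptotic to constant multiples of powers, the first question has the following answer.

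| Assumed besides hidden regular variation | Measure | A consistent estimator exists if and only if |
|---|---|---|
| (B1) and (M) | MES | $np^{\theta_0}\to\infty$ |
| (M) | MES, MME | $np^{\theta_1}\to\infty$ |
| (B1) | MES | $\liminf np^{2\theta_0-1}>0$ |
| nothing | MES, MME | $np^{2\theta_1-1}\to\infty$ |

In each row the empirical estimator is consistent under the stated condition (Theorem 3.1). Otherwise every estimator is inconsistent at some fixed law (Theorems 4.1 and 4.6). Adding (B2) does not change the second or the fourth row.

The last two rows have a simple cause. With $k=np$, a sample locates $\mathrm{VaR}_{1-p}(Z_2)$ only to within about $\sqrt k$ ranks. Hidden regular variation allows the observations in these ranks to carry a large share of the MES.

The second question is answered by Theorem 4.2. Under (B1) and (B2), a rate for the MES exists exactly when the condition in the last row holds. The optimal relative error then has order $(np^{2\theta_1-1})^{-(\alpha-1)/(2\alpha)}$, and we find the optimal constant. So (B1) and (B2) can both be dropped precisely at the levels where consistency can be strengthened to a rate.

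The lower bounds use Le Cam's two-point method [12]. We pass to a fixed law by Baire's theorem, which Freedman [9] used to prove inconsistency of Bayes estimates. Our error criterion is an asymptotic form of that of Huber [11]. Arbitrarily slow convergence is familiar from density estimation [6].

Section 2 states the assumptions. Sections 3 and 4 contain the upper and the lower bounds. Examples follow in Section 5, and Section 6 concludes. We write $\mathbf E[X;A]=\mathbf E[X\mathbf 1_A]$, and $\bar\Phi$ for the standard normal survival function.

## 2 Preliminaries

### 2.1 Regular variation

Let $\bar F_j(s)=\Pr(Z_j>s)$ and $Q_j(u)=\mathrm{VaR}_{1-u}(Z_j)$.

**Assumption A.** The vector $\mathbf Z=(Z_1,Z_2)\in[0,\infty)^2$ has continuous margins. The functions $\bar F_1,\bar F_2,J$ are regularly varying with indices $-\alpha,-\beta,-\alpha_0$, where $1<\alpha\le\beta<\alpha_0<\beta+1$. As $s\to\infty$, the measures $\Pr(\mathbf Z/s\in\cdot)/J(s)$ converge to a measure $\nu_0$ on $(0,\infty)^2$, weakly as finite measures on each set $(\varepsilon,\infty)^2$.

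**Definition 2.1.** Two laws satisfying Assumption A are *tail equivalent* if they have the same $\nu_0$ and asymptotically equivalent functions $\bar F_1$, $\bar F_2$ and $J$.

Regular variation on the whole quadrant is also assumed in [4]. Under Assumption A this is a condition on the marginal tails only, so tail equivalence preserves it.

Put $\gamma=1-1/\alpha$ and $\Psi(u)=\int_0^uQ_1(v)\,dv$. The function $\Psi$ is continuous, concave and regularly varying at zero with index $\gamma$. Moreover
$$uQ_1(u)\le\Psi(u),\qquad \mathbf E[Z_1;A]\le\Psi(\Pr(A)).\tag{2.1}$$
Since $sJ(s)$ has negative index, [1, Theorems 1.5.3 and 1.5.6] give
$$\inf_{1\le s\le t}sJ(s)\sim tJ(t),\qquad \frac{xJ(x)}{tJ(t)}\to\infty\quad\text{if }x\to\infty,\ x=o(t).\tag{2.2}$$

### 2.2 Assumptions

The first two conditions below restate Assumption B of [4]. The third is the right tail increasing property of [8].

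**(B1)** $\displaystyle\lim_{M\to\infty}\limsup_{s\to\infty}\frac{\mathbf E[(Z_1-Ms)_+;Z_2>s]}{sJ(s)}=0.$

**(B2)** $\displaystyle\lim_{M\to\infty}\limsup_{s\to\infty}\frac{\mathbf E[Z_1\wedge(s/M);Z_2>s]}{sJ(s)}=0.$

**(M)** For every $x$, the function $y\mapsto\Pr(Z_1>x\mid Z_2>y)$ is non-decreasing.

Throughout, $p=p_n\to0$ is a given sequence, and
$$t=Q_2(p),\qquad w=\sqrt{p/n}.$$
An estimator is *consistent* if its ratio to the target tends to one in probability. We use four conditions on the sample size:
$$\begin{aligned}
&\textbf{(S1)}\ \ nJ(t)\to\infty, &&\textbf{(S2)}\ \ tJ(t)/\Psi(1/n)\to\infty,\\
&\textbf{(S3)}\ \ \liminf J(t)/w>0,\qquad &&\textbf{(S4)}\ \ tJ(t)/\Psi(w)\to\infty.
\end{aligned}$$
They are invariant under tail equivalence, and for power tails they are the four conditions in the table. Condition (S3) says that $nJ(t)$ is at least of order $\sqrt{np}$.

**Lemma 2.2.** *Under Assumption A, $\Psi(m_n)=O(tJ(t))$ implies $m_n=o(J(t))$. Condition (S4) implies (S2) and (S3). Each of these implies (S1), and (S1) implies $np\to\infty$.*

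*Proof.* Fix $\varepsilon,M>0$. Eventually $\varepsilon J(t)<\bar F_1(Mt)$, so $\Psi(\varepsilon J(t))\ge\varepsilon MtJ(t)$ by (2.1). This proves the first claim. It follows that (S2) implies (S1) and that (S4) implies (S3).

Under (S3) we have $w=O(J(t))=o(p)$, so $nw=p/w\to\infty$. This gives (S1), and it shows that (S4) implies (S2). Finally, $J(t)\le p$. ∎

## 3 Estimation of MME and MES

Let $(Z_i^{(1)},Z_i^{(2)})$, $i\le n$, be independent copies of $\mathbf Z$. Let $Z^{(2)}_{(l:n)}$ be the $l$-th largest second coordinate. Define
$$\widehat{\mathrm{MES}}_n[l]=\frac1{np}\sum_{i=1}^nZ_i^{(1)}\mathbf 1\{Z_i^{(2)}>Z^{(2)}_{(l:n)}\},$$
and define $\widehat{\mathrm{MME}}_n[l]$ by replacing $Z_i^{(1)}$ with $(Z_i^{(1)}-Z^{(2)}_{(l:n)})_+$. The *empirical estimators* take $l=k:=\lceil np\rceil$. They are those of [4] when $np$ is an integer.

Let $U=\bar F_2(Z_2)$, with sample values $U_i$ and increasing order statistics $U_{(l)}$. If $np\to\infty$ and $l=np+y\sqrt{np}+O(1)$, the binomial central limit theorem gives
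$$(U_{(l)}-p)/w\Rightarrow N(y,1).\tag{3.1}$$
Put $g(x)=x$ for the MES and $g(x)=(x-t)_+$ for the MME, and let
$$\mu(u)=\mathbf E[g(Z_1);U<u],\qquad S(u)=\frac1n\sum_{i=1}^ng(Z_i^{(1)})\mathbf 1\{U_i<u\}.$$
The target is $\mu(p)/p$.

### 3.1 Consistency of the empirical estimators

**Theorem 3.1.** *Let Assumption A hold. The empirical MES is consistent in each of the following cases:*

1. *(B1), (M) and (S1) hold;*
2. *(M) and (S2) hold;*
3. *(B1) and (S3) hold;*
4. *(S4) holds.*

*In cases 2 and 4 the empirical MME is consistent as well.*

*Proof.* For both choices of $g$, and some $c>0$,
$$\mu(p)\ge tJ(2t)\ge c\,tJ(t).\tag{3.2}$$

**Step 1.** For the MES, $p$ times the estimator equals $S(U_{(k)})$. For the MME, put $\hat t=Z^{(2)}_{(k:n)}$, so that $\hat t/t\to1$ in probability. On $\{\hat t>t/2\}$, $p$ times the estimator differs from $S(U_{(k)})$ by at most
$$|\hat t-t|\,n^{-1}\#\{i:Z_i^{(1)}\wedge Z_i^{(2)}>t/2\}.$$
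This is $o_P(tJ(t))$ by Markov's inequality. Since $S$ is monotone, by (3.1) it suffices to show that $S(u)/\mu(p)\to1$ in probability for $u=p\pm zw$ and each fixed $z>0$.

**Step 2.** We show that $\mu(u)/\mu(p)\to1$. Note that $u/p\to1$. Under (M) the claim holds because $\mu(u)$ is non-decreasing and $\mu(u)/u$ is non-increasing. Under (S4) it follows from $|\mu(u)-\mu(p)|\le\Psi(zw)$ and (3.2).

In case 3, let $W=\{|U-p|\le zw\}$. For large $n$,
$$\mathbf E[Z_1;W]\le2zw\,\varepsilon t+Mt\Pr(Z_1>\varepsilon t,W)+\mathbf E[(Z_1-Mt)_+;Z_2>t/2].$$
By (S3), the first term is at most a constant times $\varepsilon tJ(t)$. On $W$ we have $Z_2/t\to1$ uniformly. Also $\nu_0([\varepsilon,\infty)\times\{1\})=0$, since otherwise homogeneity would give positive mass to uncountably many disjoint half-lines. So the second term is $o(tJ(t))$. Now let $\varepsilon\to0$ and $M\to\infty$, and use (B1).

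**Step 3.** Truncating $g(Z_1)$ at a level $x$ gives, for large $n$,
$$\mathbf E|S(u)-\mu(u)|\le\sqrt{x\mu(u)/n}+2\,\mathbf E[(Z_1-x)_+;Z_2>t/2].$$
In cases 2 and 4, (S2) holds. Take $x=Q_1(1/n)$. Both $x/n$ and the last expectation are at most $\Psi(1/n)=o(\mu(p))$.

In cases 1 and 3, (B1) and (S1) hold. Take $x=Mt$, so that $x/n=o(\mu(p))$, and then let $M\to\infty$. In all cases $S(u)-\mu(u)=o_P(\mu(p))$. ∎

### 3.2 An estimator for the MES based on two thresholds

Fix $\delta\in(0,1/2)$, and let $z$ solve $\bar\Phi(z)=\delta$. Put $r_n=\Psi(w)/p$. The *radius* of an estimator $T=(T_n)$ at a law $P$ is
$$\rho(T,P)=\inf\Big\{\lambda>0:\ \limsup_{n}\max_{\pm}P^n\big(\pm(T_n-\mathrm{MES}(p))>\lambda r_n\big)\le\delta\Big\}.$$
With $k_\pm=\lceil np\pm z\sqrt{np}\rceil$, define
$$\widetilde{\mathrm{MES}}_n=\tfrac12\big(\widehat{\mathrm{MES}}_n[k_-]+\widehat{\mathrm{MES}}_n[k_+]\big).$$
The next result needs no assumption on the dependence.

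**Proposition 3.2.** *Let $P$ be a law on $[0,\infty)^2$ with continuous margins, and let $\bar F_1$ be regularly varying with index $-\alpha<-1$. If $np\to\infty$, the empirical MES has radius at most $z^\gamma$, and $\widetilde{\mathrm{MES}}$ has radius at most $2^{-1/\alpha}z^\gamma$.*

The proof uses the following lemma.

**Lemma 3.3.** *Under these conditions on $\bar F_1$ and $p$, let $X_n\ge0$ satisfy $\Pr(X_n>x)\le\min(2p,\bar F_1(x))$ for all $x\ge0$. The mean of $n$ independent copies of $X_n$ equals $\mathbf EX_n+o_P(\Psi(w))$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and let $x_1=Q_1(\varepsilon w)$ and $x_2=Q_1(w/\varepsilon)$. Then
$$\mathbf E(X_n-x_1)_+\le\Psi(\varepsilon w),\qquad \mathbf E(X_n\wedge x_1)^2\le x_1^2w/\varepsilon+2px_2^2.$$
The expected absolute deviation of the mean is therefore at most
$$2\Psi(\varepsilon w)+w\Big(\frac{x_1^2}{\varepsilon nw}+2x_2^2\Big)^{1/2}.$$
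Divide by $\Psi(w)\ge wQ_1(w)$. Since $nw\to\infty$, the upper limit is at most $2\varepsilon^\gamma+\sqrt2\,\varepsilon^{1/\alpha}$. Let $\varepsilon\to0$. ∎

*Proof of Proposition 3.2.* The event $\{U_{(k)}\le p+zw\}$ has probability tending to $1-\delta$. On this event, Lemma 3.3 and (2.1) give
$$S(U_{(k)})\le S(p+zw)\le\mu(p)+(z^\gamma+o_P(1))\Psi(w).$$
The lower deviation is treated in the same way.

Next let $L=S(U_{(k_-)})$, $H=S(U_{(k_+)})$ and $l=k_+-k_-\sim2znw$. Since $n(H-L)$ is a sum of $l$ first coordinates, with $x=Q_1(l/n)$ we have
$$H-L\le\frac lnx+\frac1n\sum_{i=1}^n(Z_i^{(1)}-x)_+=\Psi(l/n)+o_P(\Psi(w))=((2z)^\gamma+o_P(1))\Psi(w).$$
If $U_{(k_-)}\le p$, then $(L+H)/2\le S(p)+(H-L)/2$. If $U_{(k_+)}\ge p$, then $(L+H)/2\ge S(p)-(H-L)/2$. By (3.1), each of these events has probability tending to $1-\delta$. Finally, $S(p)=\mu(p)+o_P(\Psi(w))$ and $(2z)^\gamma/2=2^{-1/\alpha}z^\gamma$. ∎

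## 4 Lower bounds for the MME and the MES

Fix a law $P_0$ satisfying Assumption A, (B1) and (B2). In this section $\bar F_j,Q_j,J,\Psi,t,g$ and the function $U=\bar F_2(z_2)$ refer to $P_0$. An estimator is any sequence of measurable functions of the sample. It may depend on $P_0$, so it may use the tail indices, the slowly varying functions and $\nu_0$. We do not assume that $np\to\infty$.

### 4.1 General dependence

**Theorem 4.1.** *Let $T$ be any estimator.*

(a) *If (S3) fails, then $T$ is inconsistent for the MES at some law that is tail equivalent to $P_0$ and satisfies (B1).*

(b) *If (S4) fails, then $T$ is inconsistent for the MES at some law that is tail equivalent to $P_0$ and satisfies (B2). The same holds for the MME.*

**Theorem 4.2.** *Let $\mathcal B$ be the class of laws that are tail equivalent to $P_0$ and satisfy (B1) and (B2).*

(a) *If (S4) holds, then*
$$\inf_T\sup_{P\in\mathcal B}\rho(T,P)=2^{-1/\alpha}z^\gamma,$$
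*and $\widetilde{\mathrm{MES}}$ attains the infimum. For the empirical MES the supremum equals $z^\gamma$.*

(b) *If (S4) fails, then for every estimator $T$ and every positive sequence $\varepsilon_n\to0$ there is $P\in\mathcal B$ with*
$$\limsup_nP^n\big(|T_n/\mathrm{MES}(p)-1|>\varepsilon_n\big)\ge\tfrac12.$$

The proofs use three lemmas. The first turns alternatives that depend on $n$ into one fixed law.

For a signed measure $\Delta$ and $s\ge1$, put
$$q_0(\Delta,s)=\frac{|\Delta(z_1>s)|}{\bar F_1(s)}+\frac{|\Delta(z_2>s)|}{\bar F_2(s)}+\frac{|\Delta|(z_1\wedge z_2>s)}{J(s)},$$
$$q_1(\Delta,s)=\frac1{sJ(s)}\int_{z_1\wedge z_2>s}z_1\,d|\Delta|,\qquad q_2(\Delta,s)=\frac1{sJ(s)}\int_{z_2>s}(z_1\wedge s)\,d|\Delta|.$$
For $I\subseteq\{1,2\}$, let
$$\|\Delta\|_I=\int(1+z_1)\,d|\Delta|+\sum_{i\in\{0\}\cup I}\sup_{s\ge1}q_i(\Delta,s).$$
Let $\mathcal N_I$ consist of those $\Delta$ of finite norm for which $q_i(\Delta,s)\to0$ as $s\to\infty$ for all $i\in\{0\}\cup I$. This is a Banach space. Indeed, a Cauchy sequence converges in the first term of the norm, and each seminorm $q_i(\cdot,s)$ is continuous with respect to that term, so the convergence is uniform in $s$.

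If a law $P$ has continuous margins and $P-P_0\in\mathcal N_I$, then $P$ is tail equivalent to $P_0$ and satisfies (B$i$) for each $i\in I$. Conditions (B1) and (B2) give
$$\|P_0\|_{\{1,2\}}<\infty,\qquad\mathbf E_{P_0}[Z_1;Z_2>s]=O(sJ(s)).\tag{4.1}$$

Let $t_P=\mathrm{VaR}_{1-p}(Z_2)$ under $P$, and put $\mu_n(P)=\mathbf E_P[g(Z_1);Z_2>t_P]$. For the MES this is $p$ times the target. For the MME and a fixed $P$ tail equivalent to $P_0$, we have $t_P\sim t$. Hence eventually
$$|p\,\mathrm{MME}(p)-\mu_n(P)|\le|t_P-t|\,P(Z_1\wedge Z_2>t/2)=o(tJ(t)).$$
By (3.2), consistency therefore means in both cases that $pT_n/\mu_n(P)\to1$ in probability. We use two error probabilities:
$$R_n(P)=P^n\big(|pT_n-\mu_n(P)|>\varepsilon_n\mu_n(P)\big),\tag{4.2}$$
$$R_n(P)=\max_\pm P^n\big(\pm(pT_n-\mu_n(P))>\lambda\Psi(w)\big).\tag{4.3}$$

**Lemma 4.3.** *Let $\mathcal P\subset P_0+\mathcal N_I$ be a non-empty family of laws with continuous margins, and let $R_n$ be given by (4.2) or (4.3). Suppose that for every $P\in\mathcal P$ and $\eta>0$ there are infinitely many $n$ for which some $P'\in\mathcal P$ satisfies*
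$$\|P'-P\|_I<\eta,\qquad R_n(P')>c-\eta.$$
*Then $\limsup_nR_n(P)\ge c$ for some $P$ in the closure $\overline{\mathcal P}$.*

*Proof.* The closure is a complete metric space of laws with continuous margins. Fix $n$. For $P,P'\in\overline{\mathcal P}$, the sets $D=\{z_2>t_P\}$ and $D'=\{z_2>t_{P'}\}$ are nested, so
$$P(D\triangle D')=|P(D')-P'(D')|\le\|P-P'\|_I.$$
Also $|\mu_n(P)-\mu_n(P')|\le\|P-P'\|_I+\mathbf E_P[Z_1;D\triangle D']$. Thus $\mu_n$ is continuous and $R_n$ is lower semicontinuous.

The sets $\bigcup_{n\ge N}\{R_n>c-1/N\}$ are therefore open, and they are dense by hypothesis. By Baire's theorem they have a common point. ∎

Let $\mathcal P_0$ be the family of laws with continuous margins that agree with $P_0$ outside some bounded set. In the next two lemmas $P\in\mathcal P_0$ is fixed and $n\to\infty$ along a subsequence.

**Lemma 4.4.** *Let $E=E_n$ be bounded Borel sets with $\inf_Ez_1\to\infty$. Suppose that $m=P(E)>0$ satisfies $m=o(p)$ and $m/w\to c\in[0,\infty)$. For large $n$ there are laws $P^-,P^+\in\mathcal P_0$ with the following properties.*

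(i) *$P^-$ arises from $P$ by replacing the second coordinate on $E$ with a value at most $t$. Moreover $\|P^+-P^-\|_{\{1,2\}}\to0$.*

(ii) *With a constant $C_0$ depending only on $P_0$,*
$$\mu_n(P^\pm)\le C_0tJ(t)+\mathbf E_P[g(Z_1);E],$$
$$\mu_n(P^+)-\mu_n(P^-)\ge\mathbf E_P[g(Z_1);E]-O(m\,tJ(t)/p).$$

(iii) *Every test between $P^-$ and $P^+$ from $n$ observations has maximal error probability at least $\bar\Phi(c/2)-o(1)$.*

*Proof.* For large $n$ we have $P=P_0$ on $\{U<2p\}$. By continuity, choose $u_0\in[p,p+m]$ with $P(\{U<u_0\}\setminus E)=p$. To obtain $P^-$, replace $Z_2$ on $E$ by $Q_2(u_0+m^2\xi)$, where $\xi$ is independent and uniform on $(0,1)$. Put $D=\{U<u_0+m^2\}$. Then
$$P^-(U<u_0)=p,\qquad P^-(D)=p+\bar m,\qquad m\le\bar m\le m+m^2.$$

Choose a bounded set $A\subset\{U<u_0\}\setminus E$ with $P(A)\sim p$. Fix a bounded set $B$ with $P(B)>0$. For large $n$ it is disjoint from $D\cup E$. Define
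$$P^+=P^-+\bar m\,\{P(\cdot\mid B)-P(\cdot\mid A)\}.$$
Both laws lie in $\mathcal P_0$. Since $|P^+-P^-|\le O(m/p)P$, claim (i) follows from (4.1).

We have $P^+(D)=p$. So, up to null sets, the conditioning event is $\{U<u_0\}$ under $P^-$ and $D$ under $P^+$. The moved mass lies outside the first and inside the second. Therefore
$$\mu_n(P^+)-\mu_n(P^-)\ge\mathbf E_P[g(Z_1);E]-\frac{\bar m}{P(A)}\mathbf E_P[g(Z_1);A].$$
As $\mathbf E_P[Z_1;U<2p]\le C_0tJ(t)$ by (4.1), both inequalities in (ii) follow.

The function $h=dP^+/dP^--1$ equals $-\bar m/P(A)$ on $A$, equals $\bar m/P(B)$ on $B$, and vanishes elsewhere. Under $P^-$ it has mean zero, and
$$\sup|h|\to0,\qquad n\,\mathbf Eh^2\sim nm^2/p\to c^2.$$
By Taylor expansion and Lindeberg's theorem, the sample likelihood ratio $L_n$ converges in law under $P^-$ to $e^{cN-c^2/2}$, with $N$ standard normal. The sum of the two error probabilities of a test is at least $\mathbf E\min(1,L_n)$, which tends to $2\bar\Phi(c/2)$. ∎

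We now place the largest values of $Z_1$ in $E$.

**Lemma 4.5.** *Let $m_0>0$ satisfy $\Psi(m_0)=O(tJ(t))$ and $m_0/w\to c<\infty$. The sets in Lemma 4.4 can be chosen so that $m\sim m_0$, $\mathbf E_P[g(Z_1);E]\sim\Psi(m_0)$, and*
$$\mu_n(P^+)-\mu_n(P^-)\ge(1-o(1))\Psi(m_0),\qquad\|P^\pm-P\|_{\{2\}}\to0.$$
*If $\Psi(m_0)=o(tJ(t))$, then also $\|P^\pm-P\|_{\{1,2\}}\to0$.*

*Proof.* Lemma 2.2 gives $m_0=o(J(t))$. Let $x=Q_1(m_0)$, and choose $y$ with $J(y)=m_0$. Then $t\le y$ eventually, and $y=o(x)$ because $\alpha<\alpha_0$.

For fixed $\tau>0$, convergence to $\nu_0$ gives $P_0(Z_1>x,Z_2>\tau y)=o(m_0)$. The same therefore holds for some sequence $\tau_n\to0$. Put
$$E=\{x<z_1\le Q_1(m_0^2),\ z_2\le\tau_ny\}.$$
For large $n$ we have $P=P_0$ on $\{z_1>x\}$. The set $\{z_1>x\}\setminus E$ has probability $o(m_0)$. So $m\sim m_0$, and $\mathbf E_P[Z_1;E]\sim\Psi(m_0)$ by (2.1). Since $mt=o(m_0x)=o(\Psi(m_0))$, the claims about $g$ and $\mu_n$ follow.

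Let $\Delta=P^--P$. Its first margin vanishes, and $\int(1+z_1)\,d|\Delta|\le2m+2\Psi(m_0)\to0$. The measure $|\Delta|$ has mass at most $2m$ and lives on $\{z_2\le s^*\}$, where $s^*=\max(t,\tau_ny)$. Hence
$$\sup_s\,(q_0+q_2)(\Delta,s)\le5m/J(s^*)\to0.$$

For $q_1$ we treat the added and the removed mass separately. By (2.2), the added mass contributes $O(\Psi(m_0)/(tJ(t)))$. The removed mass contributes only for $s\le y$, and then at most
$$\sup_{s\ge1}\frac{\mathbf E_{P_0}[Z_1;Z_1>Ms,Z_2>s]}{sJ(s)},\qquad M=x/y\to\infty.$$
This tends to zero. For large $s$, use (B1) and $Z_1\mathbf 1\{Z_1>Ms\}\le2(Z_1-Ms/2)_+$. For bounded $s$, use $\mathbf EZ_1<\infty$. Lemma 4.4(i) completes the proof. ∎

*Proof of Theorem 4.1.* (a) Pass to a subsequence on which $J(t)=o(w)$. Since also $J(t)=o(p)$, we can choose $\tau_n\to0$ so slowly that
$$x=\tau_nt\to\infty,\qquad m=J(t)/\tau_n=o(p\wedge w).$$
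By (2.2), $m=o(J(x))$.

Fix $P\in\mathcal P_0$. For large $n$, the set $\{x<z_1\le2x,\ z_2\le t\}$ has probability at least $\bar F_1(x)-\bar F_1(2x)-J(x)\ge m$. As $P$ has no atoms, it has a subset $E$ of probability $m$. Apply Lemma 4.4 with $c=0$.

The measure $\Delta=P^--P$ lives on $\{z_1\le2x,\ z_2\le t\}$, and its first margin vanishes. By (2.2),
$$\|\Delta\|_{\{1\}}=O\big(mx+m/p+m/J(x)\big)\to0.$$
Since $mx=tJ(t)$, Lemma 4.4(ii) gives
$$\mu_n(P^+)-\mu_n(P^-)\ge(1-o(1))tJ(t),\qquad\mu_n(P^\pm)\le(C_0+2)tJ(t).$$
Thus the two intervals $[(1-\varepsilon)\mu_n(P^\pm),(1+\varepsilon)\mu_n(P^\pm)]$ are eventually disjoint, for some $\varepsilon>0$ independent of $P$.

Take $R_n$ from (4.2) with $\varepsilon_n=\varepsilon$. The test that selects $P^-$ when $pT_n$ lies in its interval has error probabilities at most $R_n(P^-)$ and $R_n(P^+)$. So one of these is at least $1/2-o(1)$. Lemma 4.3 with $I=\{1\}$ gives the required law.

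(b) On a subsequence, $tJ(t)\le K\Psi(w)$ for a constant $K$. Define $m_0\le w$ by $\Psi(m_0)=tJ(t)/K$, and pass to a further subsequence on which $m_0/w\to c\le1$. For each $P\in\mathcal P_0$ and either choice of $g$, Lemma 4.5 again gives disjoint intervals for a fixed $\varepsilon$. Hence $\max_\pm R_n(P^\pm)\ge\bar\Phi(1/2)-o(1)$. Apply Lemma 4.3 with $I=\{2\}$. ∎

*Proof of Theorem 4.2.* (a) The upper bounds are Proposition 3.2, since tail equivalence changes $r_n$ only by a factor $1+o(1)$.

Let $\lambda<(2z)^\gamma/2$, and choose $c<2z$ with $c^\gamma>2\lambda$. For $P\in\mathcal P_0$, apply Lemma 4.5 with $m_0=cw$. By (S4), $\|P^\pm-P\|_{\{1,2\}}\to0$. The two values $\mu_n(P^\pm)$ eventually differ by more than $2\lambda\Psi(w)$. Comparing $pT_n$ with their midpoint defines a test, so with $R_n$ from (4.3),
$$\max_\pm R_n(P^\pm)\ge\bar\Phi(c/2)-o(1).$$
Since $\bar\Phi(c/2)>\delta$, Lemma 4.3 gives a law in $\mathcal B$ at which the radius is at least $\lambda$.

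Now let $T$ be the empirical MES and $\lambda<z^\gamma$. Choose $c<z$ with $c^\gamma>\lambda$, take $m_0=cw$, and work under $P^-$. The number of observations in the set $D$ from Lemma 4.4 is binomial with mean $np+(c+o(1))\sqrt{np}$. It is less than $k$ with probability tending to $\bar\Phi(c)>\delta$. On that event all these observations enter the estimator, so Lemma 3.3 gives
$$pT_n\ge\mathbf E_{P^-}[Z_1;D]+o_P(\Psi(w))\ge\mu_n(P^-)+(c^\gamma+o_P(1))\Psi(w).$$
Lemma 4.3 again gives a law in $\mathcal B$ with radius at least $\lambda$.

(b) On a subsequence with $tJ(t)=O(\Psi(w))$, define $m_0$ by $\Psi(m_0)=\sqrt{\varepsilon_n}\,tJ(t)$. Then $m_0/w\to0$. By Lemma 4.5, $\|P^\pm-P\|_{\{1,2\}}\to0$, and eventually
$$\mu_n(P^+)-\mu_n(P^-)>\varepsilon_n\{\mu_n(P^+)+\mu_n(P^-)\}.$$
So (4.2) is at least $1/2-o(1)$ at one of the two laws. Apply Lemma 4.3 with $I=\{1,2\}$. ∎

### 4.2 Monotone dependence

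For given indices as in Assumption A, we now take for $P_0$ the law with
$$P_0(Z_1>x,Z_2>y)=\tfrac12\min\big(x^{\beta-\alpha_0}y^{-\beta},\,x^{-\alpha}y^{\alpha-\alpha_0}\big)+\tfrac12x^{-\alpha}y^{-\beta},\qquad x,y\ge1.\tag{4.4}$$
It has Pareto margins. Its survival copula is an equal mixture of a Marshall–Olkin copula and the independence copula. Assumption A and (M) can be read off from (4.4), since $\alpha_0<\alpha+\beta$. Condition (B1) holds because $\alpha>1$, and (B2) holds because $\alpha_0-\beta<1$.

Here $p=t^{-\beta}$ and $s^{-\alpha_0}/2\le J(s)\le s^{-\alpha_0}$ for $s\geq1$. Let $\Pi$ be the product of the margins.

**Theorem 4.6.** *Let $\mathcal M$ be the class of laws that satisfy (M), are tail equivalent to (4.4), and have exactly its margins. Let $T$ be any estimator.*

(a) *If (S1) fails, then $T$ is inconsistent for the MES at some law in $\mathcal M$ that satisfies (B1).*

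(b) *If (S2) fails, then $T$ is inconsistent for the MES at some law in $\mathcal M$ that satisfies (B2). The same holds for the MME.*

*Proof.* **Step 1: the perturbations.** Let $\pi_x$ be the law of $Z_1$ given $x<Z_1\le2x$, and let $\kappa_y$ be the law of $Z_2$ given $Z_2>y$. For $m>0$, $x\ge2$ and $y\ge1$, put
$$\Delta=\Delta(m,x,y)=m(\pi_x-\pi_1)\otimes(\kappa_y-\kappa_1).$$
Both margins of $\Delta$ vanish. For $s\ge1$,
$$\frac{\Delta(z_1>a,z_2>s)}{\bar F_2(s)}=m\,(\pi_x-\pi_1)((a,\infty))\,\{(s\wedge y)^\beta-1\}$$
is non-decreasing in $s$. So adding $\Delta$ preserves (M).

The measure $|\Delta|$ has mass at most $4m$ and lives on $\{z_1\le2x\}$. Also $|\Delta|(z_2>s)\le4m(y/s)^\beta$. Hence
$$q_0(\Delta,s),\ q_1(\Delta,s)\le8m(2x)^{\alpha_0}\mathbf 1\{s<2x\},\tag{4.5}$$
$$q_0(\Delta,s)\le q_2(\Delta,s)\le8my^\beta(s\wedge2x)s^{\alpha_0-\beta-1}.\tag{4.6}$$
In particular, $\Delta\in\mathcal N_{\{1,2\}}$.

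Let $\mathcal P_1$ consist of the laws that are obtained from $P_0$ by adding finitely many such measures and that dominate a positive multiple of $\Pi$. Its closure in any $\|\cdot\|_I$ lies in $\mathcal M$.

Fix $P\in\mathcal P_1$, and put $P'=P+\Delta(m,x,t)$, where
$$x\to\infty,\qquad m\le x^{-\alpha}/8,\qquad m=o(p),\qquad mx\ge t^{1-\alpha_0}/8.\tag{4.7}$$
For the MME we also require $t=o(x)$.

For large $n$, we have $P=P_0\ge\Pi/2$ on $\{z_1>x\}$. The negative terms of $\Delta$ satisfy $m\pi_x\otimes\kappa_1\le\Pi/4$ and $m\pi_1\otimes\kappa_t\le(2m/p)\Pi$, and the first lives on $\{z_1>x\}$. Thus $P'\in\mathcal P_1$ eventually. Moreover
$$\mu_n(P')-\mu_n(P)=m(1-p)\int g\,d(\pi_x-\pi_1)\ge(1-o(1))mx.$$
Also $\mu_n(P)=\mu_n(P_0)+O(p)$, and $p=o(t^{1-\alpha_0})$. By (4.1), there is $\varepsilon>0$, independent of $P$ and of the choices in (4.7), such that eventually
$$(1+\varepsilon)\mu_n(P)<(1-\varepsilon)\mu_n(P').$$

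We may assume that $T$ is consistent at every law in $\mathcal P_1$, since otherwise there is nothing to prove. Let $G=\{|pT_n-\mu_n(P)|\le\varepsilon\mu_n(P)\}$. With $R_n$ from (4.2) and $\varepsilon_n=\varepsilon$,
$$P^n(G)\to1,\qquad R_n(P')\ge(P')^n(G).$$

**Step 2: proof of (a).** Pass to a subsequence on which $nt^{-\alpha_0}$ is bounded. Fix $\tau\in(0,1/2)$, and take $x=\tau t$ and $m=t^{-\alpha_0}/\tau$. Then (4.7) holds for large $n$. By (4.5),
$$\|P'-P\|_{\{1\}}\le16\cdot2^{\alpha_0}\tau^{\alpha_0-1}+o(1).$$

On $\{z_1<z_2\}$, the density of $P_0$ with respect to $\Pi$ is at least $\frac{\alpha_0-\beta}{2\alpha}z_1^{\alpha+\beta-\alpha_0}$. The measure $m\pi_x\otimes\kappa_t$ lives on $\{x<z_1<z_2\}$ and has density at most $2mx^\alpha t^\beta$. It is therefore at most $C_\tau P$ for a constant $C_\tau$. The other three terms of $\Delta$ are at most $o(1)\Pi$ in absolute value.

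Hence $|\Delta|\le(C_\tau+1)P$ for large $n$, and
$$\chi^2(P',P)\le4(C_\tau+1)m=O(1/n).$$
By the Cauchy–Schwarz inequality,
$$(P')^n(G^c)\le\{(1+\chi^2(P',P))^nP^n(G^c)\}^{1/2}\to0.$$
Since $\tau$ is arbitrary, Lemma 4.3 applies with $I=\{1\}$ and $c=1$.

**Step 3: proof of (b).** Take $x=t^{(\alpha_0-1)/(\alpha-1)}$ and $m=x^{-\alpha}/8=p^{\theta_1}/8$. Then (4.7) holds and $t=o(x)$. Since (S2) fails, $nm\le K$ on a subsequence. By (4.6),
$$\sup_sq_2(\Delta,s)\le8mt^\beta(2x)^{\alpha_0-\beta}\le2(t/x)^{\beta+1-\alpha_0}\to0.$$
As also $mx\to0$, we get $\|P'-P\|_{\{2\}}\to0$.

The measure $P\wedge P'$ has mass at least $1-2m$, and its $n$-fold product is dominated by both sample laws. Hence
$$(P')^n(G)\ge(1-2m)^n-P^n(G^c)\ge e^{-2K}-o(1).$$
Apply Lemma 4.3 with $I=\{2\}$ and $c=e^{-2K}$. ∎

**Remark 4.7.** Each of (S1)–(S4) forces $np\to\infty$. In none of the four settings of the table can an estimator extrapolate to $p=O(1/n)$, even with known tail indices. In particular, the integrability conditions cannot be removed from the extrapolation result [4, Theorem 4.5].

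## 5 Illustrative examples

**Example 5.1 (Gaussian copula).** Take Pareto($\alpha$) margins and a Gaussian copula with correlation $\varrho$, where $(\alpha-1)/(\alpha+1)<\varrho<1$ and $\alpha>1+\varrho$. By [4, Example 3.11], Assumption A and (B1) hold with $\alpha_0=2\alpha/(1+\varrho)$, but (B2) fails. For this reason only the MME is estimated there.

Condition (M) holds because $Z_1$ is stochastically increasing in $Z_2$. By Theorem 3.1, the empirical MES is consistent under the same condition $nJ(t)\to\infty$ as the empirical MME.

**Example 5.2 (Additive model).** Let $Z_j=Y_j+V$, where $Y_1,Y_2$ are Pareto($3/2$), $V$ is Pareto($2$), and all three are independent. This is [4, Example 5.6], and it satisfies (B1) and (B2). Here $\theta_0=4/3$ and $\theta_1=2$. Let $np=n^a$ with $0<a<1$, and consider the laws tail equivalent to this model.

- Under (B1) and (B2), the empirical MES is consistent for $a>1/4$ by [4].
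- Under (B1) alone, a consistent estimator exists exactly for $a\ge2/5$.
- Under neither condition, one exists exactly for $a>2/3$.
- Under (B1) and (B2), no estimator has a rate for $a\le2/3$. For $a>2/3$, the optimal relative error has order $n^{-(3a-2)/6}$.

## 6 Conclusion

Under Assumption A, we have found the exact cost of removing each integrability condition from the consistency results of [4]. No estimator is consistent over a larger range of levels than the empirical one in the four settings considered. Under the full assumptions and (S4), the worst-case radius of the empirical MES can be reduced by the factor $2^{1/\alpha}$ and by no more.

The laws behind the square-root barrier concentrate large values of $Z_1$ near particular quantiles of $Z_2$, and the failure we prove occurs along a subsequence of sample sizes. Condition (M) excludes this behavior. We have not determined the optimal rate under (M), the optimal rate for the MME, or the boundary case $\beta=\alpha_0$.
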